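\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{{\bf I}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Signed Averaging of Stochastic Gradient Descent:\\ Minimax Optimality and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterates of stochastic gradient descent (SGD) are usually averaged with nonnegative weights. We determine what arbitrary real weights can achieve. For a broad class of decaying step sizes, the minimax weights of the quadratic model remain minimax over smooth strongly convex objectives, up to logarithmic factors and uniformly in the dimension, among all estimators computed from the SGD trajectory. These weights can change the rate of convergence. For the step size $\eta/i$ and strong convexity parameter $\mu$ with $\rho=\eta\mu<1/2$, nonnegative weights are limited to the rate $n^{-\rho}$. We show that the optimal rate is $n^{-\sqrt{\rho(1-\rho)}}$ and attain it with explicit weights. In hard nonparametric regression problems, where nonnegative weights are limited to risk $n^{-\beta}$, we find the optimum over all bounded schedules and all weights, with its exact constant. It is of order $(n\log n)^{-\beta}$.
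\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an expected loss by following one noisy gradient at a time \cite{RM}. It stores no data, which makes it a standard tool for large and streaming problems. Its output need not be the last iterate. Ruppert \cite{Ru} and Polyak and Juditsky \cite{PJ} showed that the uniform average of the iterates is asymptotically efficient when the step size decays more slowly than $1/i$. Suffix and polynomial-decay averages were later introduced for non-smooth losses \cite{RSS,SZ}.

Wei, Zhu and Wu \cite{WZW} studied general weights $w_i$. They proved a central limit theorem in which the covariance is inflated by the prefactor $n\sum_i w_i^2$. They also computed the weights that minimize the mean squared error (MSE) in a scalar linear model, and proposed using them for other losses. Their paper leaves two questions. Can weights derived from a linear model be optimal across objective functions? And what is the trade-off between faster convergence and larger variance?

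Our starting point is a feature of their formula. In the mean estimation model, the optimal weight of $x_i$, $i<n$, is proportional to $1+\eta_i^{-1}-\eta_{i+1}^{-1}$. This is negative when the step sizes decay too quickly, and yet the average still equals the sample mean. So in one dimension, with known curvature, negative weights repair a slow rate of convergence. We determine how far this extends to nonlinear objectives and to many unknown curvatures.

First, for \emph{every} real weight vector, the worst-case MSE over smooth strongly convex objectives exceeds the worst case over quadratics by at most a power of $\log n$. Moreover, no function of the trajectory beats the best weighted average on quadratics. Hence one weight vector, computed from the quadratic model, is nearly minimax for the whole class among all estimators (Theorem \ref{tm1}).

Second, we evaluate this optimum for the Robbins--Monro step size $\eta/i$ with too small a gain. The classical exponent $\rho=\eta\mu$ improves to $\sqrt{\rho(1-\rho)}$, and no further (Theorem \ref{tm2}). For the step size $1/(Li)$, the exponent moves from $\mu/L$ to about $\sqrt{\mu/L}$, with no change to the iterates.

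Third, signed weights help even under the best schedule. For hard regression problems we find the exact asymptotic risk of the optimal pair of schedule and weights (Theorem \ref{tm3}). A variance prefactor of about $e^{\pi\Omega}$ lengthens the effective run by a factor proportional to $\Omega$. As a result, $n$ steps do the work of order $n\log n$ steps.

\medskip
\noindent{\textbf{Related Works.}} The slow rate caused by a small gain goes back to \cite{Ch,MR} and is a well-known example in \cite{NJLS}. The usual remedies change the step sizes or estimate the slope of the gradient \cite{LR,Ru,PJ}. Hagedorn and Jarre \cite{HJ} optimize parametric families of weights for quadratics. For convex averages of checkpoints, \cite{MLA} shows that trajectory-dependent weights have the same minimax value as fixed ones. Theorem \ref{tm1}(ii) is a statement of this kind for arbitrary estimators.

Signed combinations appear in Richardson--Romberg extrapolation \cite{DDB,She}, which cancels bias terms of known order. The closest work is the regularized nonlinear acceleration of Scieur, d'Aspremont and Bach \cite{SAB,SBA}, which combines iterates by polynomial extrapolation. Its bounds treat both the noise and the nonlinearity as perturbations, amplified by the norm of the weights. We show that the weights cancel the nonlinear terms as well, and we give matching lower bounds.

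For hard regression problems, the rate $n^{-\beta}$ of averaged SGD is due to Dieuleveut and Bach \cite{DB}, and optimal schedules are studied in \cite{Li}. Faster rates are available if the algorithm is changed, for instance by multiple passes \cite{PRB} or momentum \cite{PM}.

Several of our tools are classical. The Bessel function in Section \ref{sec3} is the oscillating counterpart of Kaiser's window \cite{KS}. The fact that the decay rates of a nonlinear flow are sums of eigenvalues goes back to Poincar\'e; see \cite{Me}. Our telescoping along a flow is in the spirit of the Alekseev--Gr\"obner formula. The lower bounds use rotations in high dimension, as in oracle complexity \cite{NY}, and the Jensen inequality argument behind Szeg\H{o}'s theorem. Gains from $n$ to $n\log n$ are known for polynomials with restricted coefficients \cite{BE} and for predicting unseen species \cite{OSW}.

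\medskip
Section \ref{sec2} states the general optimality theorem. Section \ref{sec3} applies it to the Robbins--Monro step size. Section \ref{sec4} treats regression under the best schedule, and Section \ref{sec5} discusses limitations. All proofs are in the appendix.

\section{Minimax Optimality for Weighted SGD}\label{sec2}

\subsection{Overview}
Let $F(x)=\E f(x,\xi)$, $x\in\R^d$, have minimizer $x^*$. Given i.i.d.\ $\xi_1,\xi_2,\ldots$, the SGD iterates and their weighted average are
\begin{equation}\label{sgd}
x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad
\tilde x_n=\sum_{i=0}^n w_ix_i,\qquad \sum_{i=0}^n w_i=1 .
\end{equation}
The weights are nonrandom real numbers and may depend on $n$. Define
\begin{equation}\label{filter}
Y_i^k(\lambda)=\prod_{j=i+1}^k(1-\eta_j\lambda),\qquad
r_i(\lambda)=\sum_{k=i}^n w_kY_i^k(\lambda),\quad 0\le i\le n .
\end{equation}

Fix $0<\mu<L$. The \emph{quadratic model} $\mathcal L$ consists of all problems, in all dimensions, with
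\[
\nabla f(x,\xi)=A(x-x^*)-\xi,\quad \mu\I\preceq A\preceq L\I,\quad \xi\sim\mathcal N(0,S),\quad \tr S\le1,\quad |x_0-x^*|\le1 .
\]
In this model $\tilde x_n-x^*=r_0(A)(x_0-x^*)+\sum_{i=1}^n\eta_ir_i(A)\xi_i$, where $\eta_ir_i(A)$ is the matrix $\Phi_{n,i}$ of \cite{WZW}. The worst-case MSE over $\mathcal L$, already attained for $d=2$, is therefore
\begin{equation}\label{Q}
Q_n(w)=\max_{\mu\le\lambda\le L}r_0(\lambda)^2+\max_{\mu\le\lambda\le L}\sum_{i=1}^n\eta_i^2r_i(\lambda)^2 .
\end{equation}
This is a convex and coercive function of $w$. Its minimum $Q_n^*$ and its minimizers depend only on $\mu$, $L$ and the step sizes.

We write $|\cdot|$ for the Euclidean norm and for the operator norm of a linear or multilinear map, and $\|X\|_p=(\E|X|^p)^{1/p}$. The imaginary unit is $\ii$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\subsection{Main Results}
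Fix constants $M_k\ge\sqrt k$, $k\ge2$. Let $\mathcal P$ be the class of all problems, in all dimensions, that satisfy the next two assumptions.

\begin{assumption}\label{as1}
$F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $|x_0-x^*|\le1$. Moreover $F$ is infinitely differentiable, with $\sup_x|\nabla^kF(x)|\le M_k$ for $k\ge3$.
\end{assumption}

\begin{assumption}\label{as2}
The noise $\nabla f(x,\xi)-\nabla F(x)$ has mean zero, and for all integers $p\ge2$,
\[
\|\nabla f(x,\xi)-\nabla F(x)\|_p\le M_p(1+|x-x^*|).
\]
\end{assumption}

We have $\mathcal L\subset\mathcal P$. For suitable constants, $\mathcal P$ also contains least squares and ridge-penalized logistic regression with Gaussian covariates. The proofs use only finitely many of the $M_k$.

\begin{assumption}\label{as3}
The step sizes are positive, $\eta_i=O(i^{-\alpha})$ for some $\alpha>1/2$, and $\eta_{i+1}^{-1}-\eta_i^{-1}\le L$ for all large $i$.
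\end{assumption}

This covers $\eta i^{-\alpha}$ with $1/2<\alpha<1$, and $\eta/i$ with $\eta L\ge1$. The step sizes need not be monotone.

\begin{theorem}\label{tm1}
(i) Under Assumption \ref{as3} there is a constant $C$, depending only on $\mu$, $L$, $(M_k)$ and $(\eta_i)$, such that for all $n\ge3$ and all real weights in \eqref{sgd},
\[
\sup_{\mathcal P}\E|\tilde x_n-x^*|^2\le C(\log n)^C\,Q_n(w).
\]
(ii) For any positive step sizes, any $n$, and any estimator $\hat x_n$ given in each dimension by a measurable function of $(x_0,\ldots,x_n)$,
\[
\sup_{\mathcal L}\E|\hat x_n-x^*|^2\ge Q_n^* .
\]
\end{theorem}

Thus a minimizer of \eqref{Q} is exactly minimax on $\mathcal L$, and minimax up to logarithmic factors on $\mathcal P$. The competitors in (ii) can recover every stochastic gradient from the iterates. They include all data-driven averaging and extrapolation rules applied after the run.

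\begin{remark}
The usual linearization bounds the effect of nonlinearity by a quantity such as $\sum_i|w_i|\,|x_i-x^*|^2$. With signed weights this can exceed $Q_n(w)^{1/2}$ by a power of $n$. Part (i) holds for a different reason. The nonlinear terms of the gradient flow decay at rates that are sums of eigenvalues of $\nabla^2F(x^*)$. Weights that cancel a whole interval of rates therefore cancel these terms too.
\end{remark}

\section{Example: the Robbins--Monro Step Size}\label{sec3}
In this section $\eta_i=\eta/i$, $\rho=\eta\mu<1/2$ and $\eta L\ge1$. For upper bounds the last condition is no restriction, since $L$ may be increased. Put
\[
\theta=\theta(\rho)=\sqrt{\rho(1-\rho)},\qquad v=1/2-\rho .
\]
Nonnegative weights satisfy $r_0(\mu)\ge Y_0^n(\mu)\ge cn^{-\rho}$, so their worst-case MSE is at least $cn^{-2\rho}$.

\subsection{Bessel Averaging}
Let $J_0$ be the Bessel function of order zero. For an integer $m\ge1$, let $\Psi_m(s)=J_0(v\sqrt{\log^2m-s^2})$ if $|s|\le\log m$, and $\Psi_m(s)=0$ otherwise. Set $\Psi=\Psi_n-\Psi_{\lfloor n/2\rfloor}$, $\phi_0=0$ and $\phi_i=i^{-1/2}\Psi(\log i)$ for $i\ge1$. Define
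\begin{equation}\label{bessel}
w_i=\frac{i\phi_i-(i+1/2)\phi_{i+1}}{Z},\quad 0\le i\le n,\qquad Z=\frac12\sum_{i=1}^n\phi_i .
\end{equation}
These weights sum to one. If $n$ is known in advance, the average needs one running sum.

\begin{theorem}\label{tm2}
There are constants $c,C$, depending only on $\eta$ and $L$, such that $Q_n^*\ge cn^{-2\theta}$, and the weights \eqref{bessel} satisfy $Q_n(w)\le Cn^{-2\theta}$ whenever $n^\theta\ge C$.
\end{theorem}

Together with Theorem \ref{tm1}, this gives for large $n$
\[
c\,n^{-2\sqrt{\rho(1-\rho)}}\le\inf_{\hat x_n}\sup_{\mathcal P}\E|\hat x_n-x^*|^2\le C(\log n)^C\,n^{-2\sqrt{\rho(1-\rho)}} .
\]
For $\rho=1/5$, the value in the example of \cite{NJLS}, the error improves from $n^{-1/5}$ to $n^{-2/5}$. The last weight in \eqref{bessel} is of order $n^{1/2-\theta}$. So the large final weight observed in \cite{WZW} is present here too, and it diverges.

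\subsection{Unknown Curvature}
A gain is usually too small because $\mu$ is unknown. Lepski's method removes the need to know $\mu$. For $\rho'$ in the grid $\{j/\log n:j\ge1\}\cap(0,1/2)$, let $\tilde x_n(\rho')$ be the average \eqref{bessel} computed with $\rho'$. Let $t_n=\exp(\sqrt{\log n})$, and let $\hat\rho$ be the largest grid point such that
\[
|\tilde x_n(\hat\rho)-\tilde x_n(\rho')|\le2t_nn^{-\theta(\rho')}\quad\text{for all grid points }\rho'\le\hat\rho .
\]
This rule uses $O(\log n)$ running sums and no constant of the problem.

\begin{corollary}\label{co1}
With probability tending to one, uniformly over $\mathcal P$, we have
$|\tilde x_n(\hat\rho)-x^*|\le Ct_nn^{-\theta}=n^{-\theta+o(1)}$.
\end{corollary}

\section{Mean Squared Error under the Best Schedule}\label{sec4}
The slow rate in Section \ref{sec3} could have been avoided by larger steps. We now consider a model in which SGD is slow even with a constant step size, and we optimize the schedule together with the weights.

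\subsection{Linear model}
Consider linear regression with infinitely many covariates:
\[
b_i=\langle a_i,x^*\rangle+e_i,\qquad a_i\sim\mathcal N(0,A),\quad e_i\sim\mathcal N(0,\sigma^2),\quad \sigma>0,
\]
where $e_i$ is independent of $a_i$ and $A=\mathrm{diag}(\lambda_1,\lambda_2,\ldots)$. The iterates are $x_0=0$ and $x_i=x_{i-1}-\eta_ia_i(\langle a_i,x_{i-1}\rangle-b_i)$. The prediction MSE is
\[
\mathcal R_n=\E\sum_j\lambda_j(\tilde x_{n,j}-x_j^*)^2 .
\]
Let $\nu$ be the measure with mass $\lambda_j(x_j^*)^2$ at each $\lambda_j$. We assume that $\nu$ is finite and that
\begin{equation}\label{source}
\lambda_j\asymp j^{-\gamma},\qquad \nu([0,\lambda])=B\lambda^\beta\{1+O(\lambda^\kappa)\}\quad\text{as }\lambda\to0,
\end{equation}
with $\gamma>1$, $B>0$ and $0<\kappa\le1$. An example is $\lambda_j=j^{-\gamma}$ and $\lambda_j(x_j^*)^2=j^{-1-\gamma\beta}$. The problem is called \emph{hard} if $0<\beta<1-1/\gamma$. This is the range in which averaged one-pass SGD misses the minimax rate \cite{DB,PRB}.

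\begin{theorem}\label{tm3}
Assume \eqref{source} with $0<\beta<1-1/\gamma$. Fix $\bar\eta>0$ with $\bar\eta\tr A<1/2$, and put $\Omega_n=\pi^{-1}(1-1/\gamma-\beta)\log n$. Then
\[
\inf\mathcal R_n=(1+o(1))\,B\,\Gamma(1+\beta)^2\,(\bar\eta\,n\,\Omega_n)^{-\beta},
\]
where the infimum is over all nonrandom $\eta_1,\ldots,\eta_n\in[0,\bar\eta]$ and all real weights in \eqref{sgd}.
\end{theorem}

The competing schedules and weights may depend on $n$, $A$, $x^*$ and $\sigma$. So the theorem evaluates the oracle weights of \cite{WZW}, in the prediction norm, on each individual problem. With nonnegative weights, every such schedule has $\mathcal R_n\ge\int(1-\bar\eta\lambda)^{2n}d\nu\ge cn^{-\beta}$. Signed weights thus gain an unbounded factor, of exact order $(\log n)^\beta$.

\subsection{An optimal averaging scheme}
For $\Omega\ge2$ define
\begin{align*}
U(z)&=2^z\,\Gamma\Big(1+\frac{z+\ii\Omega}2\Big)\Gamma\Big(1+\frac{z-\ii\Omega}2\Big)\Big(1+\frac z\Omega\Big)^{-2},\\
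m_\Omega(z)&=\frac{\Gamma(1+\beta)\,U(z)}{\Gamma(1+\beta+z)\,U(0)},\qquad
w_\Omega(t)=\frac1{2\pi}\int_\R m_\Omega(-1+\ii u)\,t^{-\ii u}\,du .
\end{align*}
The infimum in Theorem \ref{tm3} is attained asymptotically by
\begin{equation}\label{gammaw}
\eta_i=\bar\eta,\qquad w_0=0,\qquad w_i=\int_{(i-1)/n}^{i/n}w_\Omega(t)\,dt,\qquad \Omega=\Omega_n-\log\log n .
\end{equation}
These weights have prefactor $n\sum_iw_i^2\le C\Omega e^{\pi\Omega}$ and squared bias of order $(n\Omega)^{-\beta}$. The lower bound shows that this exchange between speed and variance cannot be improved, including the constant $\pi$. The choice \eqref{gammaw} raises the variance until it nearly reaches the squared bias.

\section{Discussion}\label{sec5}
Weights derived from the quadratic model are nearly minimax for smooth strongly convex objectives, provided they are optimized over the whole range of curvatures. When SGD is limited by its bias, the optimal weights are signed and improve the rate.

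The results have limits. We do not know whether the logarithmic factor in Theorem \ref{tm1}(i) is necessary, and the number of derivatives used grows as $\rho$ decreases. The lower bound for arbitrary estimators lets the dimension grow with $n$. In a fixed dimension, Theorem \ref{tm2} constrains only nonrandom weights. Theorem \ref{tm3} concerns nonrandom weights and bounded steps, and its gain is small at moderate $n$. Finally, our schemes need either the horizon in advance or stored iterates. Recursive versions, and confidence sets for the accelerated averages, are left open.

\begin{thebibliography}{99}\small
\bibitem{BE} P. Borwein and T. Erd\'elyi (1997). Markov- and Bernstein-type inequalities for polynomials with restricted coefficients. \emph{Ramanujan J.} 1.
\bibitem{Ch} K. L. Chung (1954). On a stochastic approximation method. \emph{Ann. Math. Statist.} 25.
\bibitem{DB} A. Dieuleveut and F. Bach (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.} 44.
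\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48.
\bibitem{GR} I. S. Gradshteyn and I. M. Ryzhik (2007). \emph{Table of Integrals, Series, and Products}, 7th ed. Academic Press.
\bibitem{HJ} M. Hagedorn and F. Jarre (2022). Optimized convergence of stochastic gradient descent by weighted averaging. arXiv:2209.14092.
\bibitem{KS} J. F. Kaiser and R. W. Schafer (1980). On the use of the $I_0$-sinh window for spectrum analysis. \emph{IEEE Trans. Acoust. Speech Signal Process.} 28.
\bibitem{LR} T. L. Lai and H. Robbins (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.} 7.
\bibitem{Li} B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu (2026). Optimal learning rate schedules under functional scaling laws: power decay and warmup-stable-decay. arXiv:2602.06797.
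\bibitem{MR} P. Major and P. R\'ev\'esz (1973). A limit theorem for the Robbins--Monro approximation. \emph{Z. Wahrsch. Verw. Gebiete} 27.
\bibitem{Me} I. Mezi\'c (2020). Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry. \emph{J. Nonlinear Sci.} 30.
\bibitem{MLA} Minimax limits of adaptive averaging and batching in SGD (2026). arXiv:2612.34814.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19.
\bibitem{NY} A. Nemirovski and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci.} 113.
\bibitem{PRB} L. Pillaud-Vivien, A. Rudi and F. Bach (2018). Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. \emph{NeurIPS}.
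\bibitem{PJ} B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.
\bibitem{PM} Preconditioning and momentum are all you need for high-dimensional linear regression (2026). arXiv:2612.08755.
\bibitem{RSS} A. Rakhlin, O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}.
\bibitem{RM} H. Robbins and S. Monro (1951). A stochastic approximation method. \emph{Ann. Math. Statist.} 22.
\bibitem{Ru} D. Ruppert (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.
\bibitem{SAB} D. Scieur, A. d'Aspremont and F. Bach (2016). Regularized nonlinear acceleration. \emph{NeurIPS}.
\bibitem{SBA} D. Scieur, F. Bach and A. d'Aspremont (2017). Nonlinear acceleration of stochastic algorithms. \emph{NeurIPS}.
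\bibitem{SZ} O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}.
\bibitem{She} M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov and S. Samsonov (2024). Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. arXiv:2410.05106.
\bibitem{WZW} Z. Wei, W. Zhu and W. B. Wu (2023). Weighted averaged stochastic gradient descent: asymptotic normality and optimality. arXiv:2307.06915.
\end{thebibliography}

\appendix
\section{Proof of Main Results}
Write $\delta_i=x_i-x^*$, $\epsilon_i=\nabla f(x_{i-1},\xi_i)-\nabla F(x_{i-1})$, and $\tau_i=\eta_1+\cdots+\eta_i$ with $\tau_0=0$. By convention $\eta_0=1$ and $r_{n+1}=0$. From \eqref{filter},
\begin{equation}\label{rec}
r_i(\lambda)=w_i+(1-\eta_{i+1}\lambda)\,r_{i+1}(\lambda),\qquad 0\le i\le n .
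\end{equation}
Under Assumption \ref{as3} we have $\sum_i\eta_i^2<\infty$, and $\eta_j/\eta_{j+1}\le1+L\eta_j$ for large $j$. Also $|1-x|\le e^{-x+x^2}$ for $x\ge0$. Hence, for $0\le i\le k$ and $\lambda$ in a bounded subset of $[0,\infty)$,
\begin{equation}\label{steps}
\eta_i\ge\frac c{i+1},\qquad \frac{\eta_i}{\eta_k}\le Ce^{L(\tau_k-\tau_i)},\qquad |Y_i^k(\lambda)|\le Ce^{-\lambda(\tau_k-\tau_i)} .
\end{equation}

\subsection{Technical Lemmas}
The following lemmas are proved in Section \ref{AL}. The first three hold under Assumptions \ref{as1}--\ref{as3}, with constants that do not depend on $n$, $w$ or $d$.

\begin{lemma}\label{lmom}
There is $\chi>0$ such that $\|\delta_i\|_p\le C_p(i+1)^{-\chi}$ for all $p\ge2$ and $i\ge0$.
\end{lemma}

Fix an integer $K\ge2$ with $2K\chi>1$. Let $\Lambda=[\mu,KL]$, and for a function $g$ on $\Lambda$ let $|g|_*=\max_{0\le m\le K}\max_{\lambda\in\Lambda}|g^{(m)}(\lambda)|$.

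\begin{lemma}\label{lfilter}
Let $s_i(\lambda)=\sum_{k=i}^nw_ke^{-\lambda(\tau_k-\tau_i)}$. Then $\sum_{i=0}^n\eta_i^2|s_i|_*^2\le C(\log n)^CQ_n(w)$ for $n\ge3$.
\end{lemma}

Let $G(h)=\sum_{l=1}^{K-1}G_l[h,\ldots,h]$ be the Taylor polynomial of $\nabla F(x^*+h)$, with $G_1=A:=\nabla^2F(x^*)$. Then $|\nabla F(x^*+h)-G(h)|\le C|h|^K$. Let $\varphi_t(h)=\sum_{j=1}^{K-1}\varphi_{t,j}[h,\ldots,h]$ be the Taylor polynomial at $0$ of the time-$t$ map of the flow $\dot h=-\nabla F(x^*+h)$. By Duhamel's formula, its multilinear coefficients may be taken as $\varphi_{t,1}=e^{-tA}$ and
\begin{equation}\label{duhamel}
\varphi_{t,j}=-\int_0^te^{-(t-u)A}\sum_{l=2}^{j}\ \sum_{j_1+\cdots+j_l=j}G_l[\varphi_{u,j_1},\ldots,\varphi_{u,j_l}]\,du,\qquad 2\le j<K .
\end{equation}

\begin{lemma}\label{lflow}
Let $s(\lambda)=\sum_kc_ke^{-\lambda t_k}$ be a finite sum with $c_k\in\R$ and $t_k\ge0$. Then $|\sum_kc_k\varphi_{t_k,j}|\le C|s|_*$ for $1\le j<K$.
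\end{lemma}

The last two lemmas concern Section \ref{sec4}. Put $T=\bar\eta n$, $z_u=-\beta/2+\ii u$ and
\[
P(u)=\frac{\beta}{2\pi(\beta^2/4+u^2)},\qquad q(u)=\Omega^\beta\Big|\frac{U(z_u)}{U(0)}\Big|^2,\qquad
\mathcal I(R)=\beta\int_0^\infty R(x)^2x^{\beta-1}dx .
\]
Here $P$ is the Poisson kernel of the half-plane $\re z>-\beta/2$ at the point $0$.

\begin{lemma}\label{lgamma}
Let $\Omega\ge2$.
\begin{enumerate}
\item[(a)] On $\re z\ge-1$, the function $m_\Omega$ is analytic and zero-free, and $1/m_\Omega$ has polynomial growth. The function $w_\Omega$ is real, $|w_\Omega|\le C\Omega^{1/2}e^{\pi\Omega/2}$, and $\int_0^1t^zw_\Omega(t)dt=m_\Omega(z)$ for $\re z>-1$.
\item[(b)] $|m_\Omega(z_u)|\ge c\,e^{\pi\Omega/2}|u|^{-3}$ for $|u|\ge\Omega$.
\item[(c)] As $\Omega\to\infty$, $\int_\R qP\,du\to1$ and $\int_{-\Omega}^\Omega(\log q)P\,du\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lsum}
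Let $\nu'$ be a finite measure on $(0,\infty)$ that satisfies the second condition in \eqref{source}. Let $R$ be entire and real on $\R$, with $|R(x)|\le W/(1+|x|)$ for $|\arg x|\le\pi/4$, where $W^2=O(n^{1-\beta})$. Then, uniformly in such $R$,
\[
T^\beta\int R(T\lambda)^2\,d\nu'(\lambda)=(B+o(1))\,\mathcal I(R)+O(n^{-c}).
\]
\end{lemma}

\subsection{Proof of Theorem \ref{tm1}}
\begin{proof}
(i) Put $H_i=\sum_{k=i}^nw_k\varphi_{\tau_k-\tau_i}$ and $N_i=|s_i|_*$. By Lemma \ref{lflow}, $H_i$ is a polynomial map of degree less than $K$ whose coefficients have norm $O(N_i)$.

The flow is a semigroup and $\varphi_0=\mathrm{id}$. So $H_{i-1}-w_{i-1}\mathrm{id}$ is obtained from $H_i\circ\varphi_{\eta_i}$ by deleting the terms of degree at least $K$. By \eqref{duhamel}, $\varphi_{\eta_i}=\mathrm{id}-\eta_iG+O(\eta_i^2)$ coefficientwise. Hence $H_i\circ\varphi_{\eta_i}-H_i$, which contains all the deleted terms, has coefficients $O(\eta_iN_i)$. Using also $|\nabla F(x^*+h)-G(h)|\le C|h|^K$, we get for all $h$
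\begin{equation}\label{onestep}
\big|H_{i-1}(h)-w_{i-1}h-H_i\big(h-\eta_i\nabla F(x^*+h)\big)\big|\le C\eta_iN_i(\eta_i+|h|^K)(1+|h|)^C .
\end{equation}

Let $y_i=\delta_{i-1}-\eta_i\nabla F(x_{i-1})$, so that $\delta_i=y_i-\eta_i\epsilon_i$. Expand $H_i$ around $y_i$ with a second-order remainder and apply \eqref{onestep} with $h=\delta_{i-1}$. This gives
\begin{gather*}
H_i(\delta_i)-H_{i-1}(\delta_{i-1})+w_{i-1}\delta_{i-1}=-\eta_i\nabla H_i(y_i)\epsilon_i+\Delta_i,\\
|\Delta_i|\le C\eta_iN_i(\eta_i+|\delta_{i-1}|^K)(1+|\delta_{i-1}|+|\epsilon_i|)^C .
\end{gather*}
Since $H_n=w_n\mathrm{id}$, summing over $i$ yields
\[
\tilde x_n-x^*=H_0(\delta_0)-\sum_{i=1}^n\eta_i\nabla H_i(y_i)\epsilon_i+\sum_{i=1}^n\Delta_i .
\]
The first term is at most $CN_0$ in norm. The second is a sum of martingale differences. By Lemma \ref{lmom} and Assumption \ref{as2}, its second moment is at most $C\sum_i\eta_i^2N_i^2$. By H\"older's inequality, $\|\Delta_i\|_2\le C\eta_iN_i(\eta_i+i^{-K\chi})$, and the last factor is square summable. The Cauchy--Schwarz inequality now gives
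\[
\E|\tilde x_n-x^*|^2\le C\sum_{i=0}^n\eta_i^2N_i^2,
\]
and Lemma \ref{lfilter} completes the proof of (i).

\medskip
(ii) Write each maximum in \eqref{Q} as a maximum over probability measures on $[\mu,L]$. The resulting function is convex in $w$ and is affine and weakly continuous in the measures. By Sion's minimax theorem there are probability measures $\nu_0,\nu_1$ such that
\begin{equation}\label{lf}
\int r_0^2\,d\nu_0+\int\sum_{i=1}^n\eta_i^2r_i^2\,d\nu_1\ge Q_n^*\qquad\text{for all weights }w .
\end{equation}
Only moments of order at most $2n$ enter. By Carath\'eodory's theorem we may take both measures finitely supported.

We build a problem in $\mathcal L$ with $x_0=0$. Each atom $\lambda$ of $\nu_0$ contributes one noiseless coordinate, with curvature $\lambda$ and minimizer $\nu_0(\{\lambda\})^{1/2}$. Each atom $\lambda$ of $\nu_1$ contributes $D$ coordinates, with curvature $\lambda$, minimizer $0$ and noise covariance $\nu_1(\{\lambda\})\I_D/D$.

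On a block of the second kind, $\tilde x_n=\sum_i\eta_ir_i(\lambda)\xi_i$, and the Gram matrix of $\xi_1,\ldots,\xi_n$ tends to $\nu_1(\{\lambda\})\I_n$ in probability as $D\to\infty$. Fix $\varepsilon>0$. By \eqref{lf}, with probability tending to one, $|\tilde x_n-x^*|^2\ge(1-\varepsilon)Q_n^*$ for all $w$ simultaneously. Since $x_0=0$, the weighted averages fill the space $V=\mathrm{span}(x_1,\ldots,x_n)$. Hence
\[
\liminf_{D\to\infty}\E\,\mathrm{dist}(x^*,V)^2\ge Q_n^* .
\]

Now rotate the problem by an independent Haar orthogonal matrix $O$. The new problem is in $\mathcal L$, with trajectory $(Ox_i)$ and minimizer $Ox^*$. Let $O_V$ be the reflection that fixes $V$ and negates $V^\perp$. Given $(x_i)$, the matrices $O$ and $OO_V$ have the same law and produce the same trajectory, while the two minimizers are $2\,\mathrm{dist}(x^*,V)$ apart. So the MSE of any estimator, averaged over $O$, is at least $\E\,\mathrm{dist}(x^*,V)^2$. Let $D\to\infty$.
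\end{proof}

\subsection{Proof of Theorem \ref{tm2}}
\begin{proof}
We regard $r_i$ and $Y_i^k$ as functions of $z=\eta\lambda\in[\rho,\eta L]$. Put $\zeta=1/2-z$ and $p_k(z)=\prod_{j=1}^k(1-z/j)$. Uniformly in $0\le z\le1/2$ and $k\ge1$,
\begin{equation}\label{pk}
p_{k-1}(z)=\frac{\Gamma(k-z)}{\Gamma(1-z)\Gamma(k)}=\frac{k^{-z}\{1+O(1/k)\}}{\Gamma(1-z)}\asymp k^{-z}.
\end{equation}

\noindent\emph{Step 1: the transform of the weights.} For the weights \eqref{bessel}, backward induction in \eqref{rec} gives
\begin{equation}\label{ri}
Zr_i(z)=i\phi_i+\zeta\sum_{k>i}\phi_kY_i^{k-1}(z),\qquad 0\le i\le n .
\end{equation}
In particular $Zr_0=\zeta h$ and $Z=h(0)/2$, where $h=\sum_{k\ge1}\phi_kp_{k-1}$. We use the classical integral \cite[\S6.677]{GR}
\[
\int_{-\ell}^{\ell}J_0\big(v\sqrt{\ell^2-s^2}\big)e^{\zeta s}ds=\frac{2\sinh(\ell\sqrt{\zeta^2-v^2})}{\sqrt{\zeta^2-v^2}},\qquad\zeta\in\mathbb C .
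\]
It shows that
\[
\hat\Psi(\zeta):=\int_\R\Psi(s)e^{\zeta s}ds=2\int_{\log\lfloor n/2\rfloor}^{\log n}\cosh\big(\ell\sqrt{\zeta^2-v^2}\big)\,d\ell .
\]
Hence $|\hat\Psi|\le C$ on $[0,v]$, and $\hat\Psi(1/2)\asymp n^\theta$ because $1/4-v^2=\theta^2$. Also $|\hat\Psi(\ii u)|\le C/(1+|u|)$, so $\int\Psi^2\le C$ by Plancherel's theorem.

We have $|\Psi|\le2$, and $|\Psi'(s)|\le s$ for $s\ge0$ apart from two jumps. So for $0\le\zeta\le1/2$, the functions $t^{\zeta-1}\Psi(\log t)$ and $t^{-1}\Psi(\log t)^2$ have uniformly bounded variation on $[1,\infty)$. Comparing sums with integrals and using \eqref{pk}, we obtain
\[
\sum_k\phi_k^2\le C,\qquad \Gamma(1-z)h(z)=\hat\Psi(\zeta)-\int_{-\infty}^0\Psi(s)e^{\zeta s}ds+O(1)\quad(0\le z<1/2).
\]
The last integral is $O(\zeta^{-1/2})$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{hb}
\zeta h(z)^2\le C\quad(\rho\le z<1/2),\qquad Z\asymp n^\theta\quad\text{once }n^\theta\ge C .
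\end{equation}

\noindent\emph{Step 2: the upper bound.} The symmetric matrix with entries
\begin{equation}\label{schur}
|\zeta|\,(ik)^{-1/2}\min(i/k,k/i)^{|\zeta|},\qquad i,k\ge1,
\end{equation}
maps the sequence $(k^{-1/2})$ to at most $C$ times itself, uniformly in $|\zeta|\le\eta L$. By Schur's test its norm on $\ell^2$ is at most $C$.

Let $z\ge1/2$. By \eqref{steps}, for $1\le i<k$ the quantity $|\zeta Y_i^{k-1}(z)|/i$ is at most $C$ times \eqref{schur}. So \eqref{ri} gives $Z^2\sum_{i\ge1}r_i^2/i^2\le C$. Moreover $(\zeta h)^2\le C\zeta^2\sum_{k\le n}k^{-1-2|\zeta|}\le C$.

Let $\rho\le z<1/2$. Then
\[
\frac\zeta i\sum_{k>i}\phi_kY_i^{k-1}=\frac{\zeta h}{ip_i}-\sum_{k\le i}\frac{\zeta p_{k-1}}{ip_i}\phi_k .
\]
By \eqref{pk} and \eqref{hb}, the squares of the first terms sum over $i$ to at most $C\zeta^2h^2\sum_ii^{-1-2\zeta}\le C$. The coefficients in the second term are at most $C$ times \eqref{schur}. So again $Z^2\sum_{i\ge1}r_i^2/i^2\le C$, and $(\zeta h)^2\le C$ by \eqref{hb}. The two cases give $Q_n(w)\le CZ^{-2}\le Cn^{-2\theta}$.

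\medskip
\noindent\emph{Step 3: the lower bound.} Now let $w$ be arbitrary. We may assume $Q:=Q_n(w)\le1/4$. Put $\psi_i=r_i(1)/i$ for $i\ge1$. Since $1\in[\rho,\eta L]$, we have $\sum_i\psi_i^2\le Q/\eta^2$ and $w_0^2=r_0(1)^2\le Q$.

By \eqref{rec}, $w_i=i(\psi_i-\psi_{i+1})$ for $i\ge1$. Also $ip_i-(i-1)p_{i-1}=(1-z)p_{i-1}$. Summation by parts gives
\[
r_0(z)=w_0+(1-z)p_n(z)g(z),\qquad g(z)=\sum_{i=1}^n\psi_i\prod_{j=i}^n\frac j{j-z}.
\]
Thus $g(0)=1-w_0\ge1/2$. By \eqref{pk}, $|g(z)|n^{-z}\le C\sqrt Q$ on $[\rho,1/2]$.

Let $f_i$ be the $\mathrm{Beta}(i,n-i+1)$ density. Then $\int_0^1t^{-z}f_i(t)dt=\prod_{j=i}^nj/(j-z)$ for $\re z<1$, and $\sum_if_i\equiv n$. Plancherel's theorem for the Mellin transform and the Cauchy--Schwarz inequality give
\begin{equation}\label{line}
\frac1{2\pi}\int_\R|g(1/2+\ii u)|^2du=\int_0^1\Big(\sum_i\psi_if_i\Big)^2dt\le n\sum_i\psi_i^2\le CnQ .
\end{equation}

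Let $\omega$ be the harmonic measure at $0$ of the slit half-plane $\{\re z<1/2\}\setminus[\rho,1/2]$. Take the branch of $\sqrt{\zeta^2-v^2}$ that is asymptotic to $\zeta$ at infinity. The function $\re(z+\sqrt{\zeta^2-v^2})$ is bounded and harmonic in this domain, and equals $\re z$ on the boundary. Evaluating it at $0$ gives
\[
\int\re z\,d\omega=\theta .
\]
Since $g$ is bounded and analytic on $\re z\le1/2$, we have $\log g(0)\le\int\log|g|\,d\omega$. Subtracting $\theta\log n$ and applying Jensen's inequality,
\[
\tfrac14n^{-2\theta}\le\int|g(z)|^2n^{-2\re z}\,d\omega(z).
\]
The slit contributes at most $CQ$. On the line $\re z=1/2$, $\omega$ is dominated by the harmonic measure of the half-plane, whose density is at most $2/\pi$. By \eqref{line}, the line also contributes at most $CQ$. Hence $Q\ge cn^{-2\theta}$.
\end{proof}

\subsection{Proof of Corollary \ref{co1}}
\begin{proof}
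Every grid point has $n^{\theta(\rho')}\ge\exp\sqrt{(\log n)/2}\to\infty$. The constants in Theorem \ref{tm2} do not depend on $\rho$. So for $\rho'\le\rho$, the weights computed with $\rho'$ satisfy $Q_n\le Cn^{-2\theta(\rho')}$. By Theorem \ref{tm1}(i), Markov's inequality and a union bound, with probability at least $1-C(\log n)^Ct_n^{-2}$,
\[
|\tilde x_n(\rho')-x^*|\le t_nn^{-\theta(\rho')}\quad\text{for all grid points }\rho'\le\rho .
\]
Let $\rho_0$ be the largest of these points. Since $\theta$ is increasing, $\hat\rho\ge\rho_0$ on this event. Therefore $|\tilde x_n(\hat\rho)-x^*|\le3t_nn^{-\theta(\rho_0)}$. Finally $n^{-\theta(\rho_0)}\le Cn^{-\theta}$, because $\rho-\rho_0\le1/\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{tm3}}
\begin{proof}
\emph{Step 1: two identities.} Coordinatewise, $\tilde x_n-x^*=r_0(A)\delta_0-\sum_{i\ge1}\eta_ir_i(A)\epsilon_i$. Given the past, $\epsilon_i$ has mean zero and covariance
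\[
(\sigma^2+\langle\delta_{i-1},A\delta_{i-1}\rangle)A+A\delta_{i-1}\delta_{i-1}^\top A,
\]
which lies between $\sigma^2A$ and $(\sigma^2+2\langle\delta_{i-1},A\delta_{i-1}\rangle)A$. With $D_i=\E\langle\delta_i,A\delta_i\rangle$, it follows that
\begin{equation}\label{bv}
\mathcal R_n=\int r_0^2\,d\nu+\mathcal V,\qquad \sigma^2\mathcal V_0\le\mathcal V\le\Big(\sigma^2+2\max_{i<n}D_i\Big)\mathcal V_0,
\end{equation}
where $\mathcal V_0=\sum_j\sum_{i=1}^n\lambda_j^2\eta_i^2r_i(\lambda_j)^2$. For the constant step $\bar\eta$, applying \eqref{bv} to the last iterate gives $D_n\le D_0+\bar\eta\tr A\,(\sigma^2+2\max_{i<n}D_i)$. Since $2\bar\eta\tr A<1$, the $D_i$ are then bounded and $\mathcal V\le C\mathcal V_0$.

Next, let $\mathsf w$ be a finite signed measure on $(0,\infty)$ with $\int t^{-\beta/2}d|\mathsf w|<\infty$. Put $R(x)=\int e^{-xt}d\mathsf w(t)$ and $m(z)=\int t^zd\mathsf w(t)$. For $\re s=\beta/2$,
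\begin{equation}\label{mellin}
\int_0^\infty R(x)x^{s-1}dx=\Gamma(s)\,m(-s).
\end{equation}
So $\mathcal I(R)=\frac\beta{2\pi}\int|\Gamma(\beta/2+\ii u)m(z_u)|^2du$ by Plancherel's theorem. By the definition of $m_\Omega$, this reads
\begin{equation}\label{key}
\mathcal I(R)=\Gamma(1+\beta)^2\,\Omega^{-\beta}\int_\R\Big|\frac{m(z_u)}{m_\Omega(z_u)}\Big|^2q(u)P(u)\,du .
\end{equation}

\noindent\emph{Step 2: the upper bound.} Use \eqref{gammaw}. The weights sum to $m_\Omega(0)=1$. By Lemma \ref{lgamma}(a), $W:=\sup|w_\Omega|$ satisfies $W^2\le Cn^{1-1/\gamma-\beta}(\log n)^{1-\pi}$. Since $|w_i|\le W/n$, we have $|\lambda\bar\eta\,r_i(\lambda)|\le(W/n)\min(1,T\lambda)$. Hence
\[
\mathcal V\le CW^2n^{1/\gamma-1}=o\big((n\log n)^{-\beta}\big).
\]
Let $R(x)=\int_0^1e^{-xt}w_\Omega(t)dt$. For $t\le i/n$ we have $e^{-T\lambda t}\ge(1-\bar\eta\lambda)^i$. Therefore
\[
|r_0(\lambda)-R(T\lambda)|\le W\Big\{\int_0^\infty e^{-T\lambda t}dt-\frac1n\sum_{i=1}^\infty(1-\bar\eta\lambda)^i\Big\}=\frac Wn,
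\]
and the square of this error is $o(1/n)$. By \eqref{key} and Lemma \ref{lgamma}(c), $\mathcal I(R)\sim\Gamma(1+\beta)^2\Omega^{-\beta}$. Since $|R(x)|\le W\min(1,1/\re x)$ for $\re x>0$, Lemma \ref{lsum} applies. It gives $\int r_0^2d\nu\sim B\Gamma(1+\beta)^2(T\Omega_n)^{-\beta}$.

\medskip
\noindent\emph{Step 3: small variance restricts the weights.} Now take any admissible schedule and weights, and set $\Omega=\Omega_n$. All estimates below are uniform in this choice. We may assume $\mathcal R_n\le n^{-\beta}$.

Let $\bar w_i=\sum_{k\ge i}w_k$. Summing \eqref{rec} gives $\bar w_i=r_i(\lambda)+\lambda\sum_{k>i}\eta_kr_k(\lambda)$. For $\lambda\le1/T$ it follows that
\[
\sum_{i=1}^n\eta_i|\bar w_i|\le2\sum_{i=1}^n\eta_i|r_i(\lambda)|\le2\sqrt n\,\Big(\sum_{i=1}^n\eta_i^2r_i(\lambda)^2\Big)^{1/2}.
\]
Put $W=T^{-1}\sum_{i=1}^n\eta_i|\bar w_i|$. Since $\sum_{\lambda_j\le1/T}\lambda_j^2\asymp T^{1/\gamma-2}$, we get $\mathcal V_0\ge cW^2n^{1/\gamma-1}$. By \eqref{bv}, $W\le Ce^{\pi\Omega/2}$.

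Fix $\varepsilon>0$; constants may now depend on $\varepsilon$. Define
\[
\lambda(x)=(1-e^{-x/n})/\bar\eta,\qquad R(x)=e^{-\varepsilon x}r_0(\lambda(x)).
\]
Since $r_0$ is a polynomial of degree at most $n$ with $r_0(0)=1$, $R$ is the Laplace transform of a signed measure $\mathsf w$ of total mass one on finitely many points of $[\varepsilon,1+\varepsilon]$. Let $m$ be as in Step 1.

For $\re x\ge0$ we have $|\lambda(x)|\le|x|/T$. Also $|1-\eta_j\lambda(x)|\le1$, since this number is a convex combination of $1$ and $e^{-x/n}$. The identity $r_0(\lambda)=1-\lambda\sum_{i=1}^n\eta_i\bar w_iY_0^{i-1}(\lambda)$ then gives
\begin{equation}\label{Rb}
|R(x)|\le(1+W|x|)\,e^{-\varepsilon\re x},\qquad\re x\ge0 .
\end{equation}
Apply Lemma \ref{lsum} to the image $\nu'$ of $\nu$ under $\lambda\mapsto-\log(1-\bar\eta\lambda)/\bar\eta$. As $e^{-\varepsilon x}\le1$ for $x\ge0$,
\begin{equation}\label{red}
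T^\beta\mathcal R_n\ge(B+o(1))\,\mathcal I(R)-O(n^{-c}).
\end{equation}

For $s=\beta/2+\ii u$ with $|u|\ge1$, rotate the path of integration in \eqref{mellin} to the ray $\arg x=\mathrm{sign}(u)(\pi/2-1/|u|)$. By \eqref{Rb}, $|\Gamma(s)m(-s)|\le Ce^{\pi\Omega/2}|u|^2e^{-\pi|u|/2}$. Stirling's formula and Lemma \ref{lgamma}(b) give
\begin{equation}\label{tail}
|m(z_u)/m_\Omega(z_u)|\le C|u|^6,\qquad|u|\ge\Omega .
\end{equation}

\noindent\emph{Step 4: the lower bound.} The function $(1+\varepsilon)^{-z}m(z)/m_\Omega(z)$ is analytic and of polynomial growth on $\re z\ge-\beta/2$, and it equals one at $z=0$. So the logarithm of its modulus at $0$ is at most the Poisson integral of its boundary values:
\[
-\beta\log(1+\varepsilon)\le\int_\R\log\Big|\frac{m(z_u)}{m_\Omega(z_u)}\Big|^2P(u)\,du .
\]
By \eqref{tail}, the range $|u|>\Omega$ contributes at most $C(\log\Omega)/\Omega$. On $|u|\le\Omega$, Lemma \ref{lgamma}(c) lets us insert the factor $q(u)$ inside the logarithm at a cost of $o(1)$. Let $P_0=\int_{-\Omega}^\Omega P\,du$, which tends to one. Jensen's inequality and \eqref{key} yield
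\[
-\beta\log(1+\varepsilon)-o(1)\le P_0\log\frac{\Omega^\beta\,\mathcal I(R)}{P_0\,\Gamma(1+\beta)^2}.
\]
Thus $\mathcal I(R)\ge(1-o(1))(1+\varepsilon)^{-\beta}\Gamma(1+\beta)^2\Omega^{-\beta}$. Insert this in \eqref{red}, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{AL}

\subsection{Proof of Lemma \ref{lmom}}
\begin{proof}
It suffices to treat even $p$. If $\E(Y\mid X)=0$, Taylor's formula and H\"older's inequality give $\|X+Y\|_p^p\le\|X\|_p^p+C_p(\|X\|_p^{p-2}\|Y\|_p^2+\|Y\|_p^p)$. Hence $\|X+Y\|_p^2\le\|X\|_p^2+C_p\|Y\|_p^2$. Take $X=\delta_{i-1}-\eta_i\nabla F(x_{i-1})$ and $Y=-\eta_i\epsilon_i$. Assumptions \ref{as1} and \ref{as2} give
\[
\|\delta_i\|_p^2\le(1-2\mu\eta_i+C_p\eta_i^2)\|\delta_{i-1}\|_p^2+C_p\eta_i^2 .
\]
Iterating, $\|\delta_i\|_p^2\le C_p\sum_{k=0}^i\eta_k^2e^{-2\mu(\tau_i-\tau_k)}$. By \eqref{steps}, we can choose $0<\chi<\alpha-1/2$, independent of $p$, such that $e^{-\mu(\tau_i-\tau_k)}\le\{(k+1)/(i+1)\}^\chi$. The claim follows because $\sum_k\eta_k^2(k+1)^{2\chi}<\infty$.
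\end{proof}

\subsection{Proof of Lemma \ref{lfilter}}
\begin{proof}
Write $Q=Q_n(w)$. We first show that
\begin{equation}\label{ext}
\sum_{i=0}^n\eta_i^2r_i(\lambda)^2\le CQ,\qquad\lambda\in\Lambda .
\end{equation}
For $\lambda\le L$ this follows from \eqref{Q}. For $L<\lambda\le KL$, \eqref{rec} gives
\[
\eta_ir_i(\lambda)=\eta_ir_i(L)-(\lambda-L)\sum_{k>i}\eta_iY_i^{k-1}(\lambda)\,\eta_kr_k(L).
\]
By \eqref{steps}, $\eta_i|Y_i^{k-1}(\lambda)|\le C\sqrt{\eta_i\eta_k}\,e^{-L|\tau_k-\tau_i|/2}$. Since $\sum_k\eta_ke^{-L|\tau_k-\tau_i|/2}\le C$, Schur's test with the sequence $(\sqrt{\eta_k})$ shows that this matrix is bounded on $\ell^2$. This proves \eqref{ext}.

Comparing \eqref{rec} with the corresponding recursion for $s_i$, we find
\[
s_i-r_i=\sum_{k>i}e^{-\lambda(\tau_{k-1}-\tau_i)}(e^{-\lambda\eta_k}-1+\lambda\eta_k)\,r_k .
\]
So $|s_i-r_i|\le C\sum_k\eta_k^2|r_k|\le C\sqrt Q$ on $\Lambda$. The vector $\mathbf s(\lambda)=(\eta_is_i(\lambda))_{0\le i\le n}$ therefore satisfies $|\mathbf s|\le C\sqrt Q$ on $\Lambda$. By \eqref{rec} and \eqref{steps}, $|w_i|\le Cn\sqrt Q$. So we also have $|\mathbf s|\le Cn^2\sqrt Q$ on the half-plane $\re\lambda\ge0$.

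Expand $\mathbf s$ in the Chebyshev polynomials of $\Lambda$. The half-plane contains a fixed ellipse with foci at the endpoints of $\Lambda$. By the two bounds on $|\mathbf s|$, the $l$th coefficient has norm at most $C\sqrt Q\min(1,n^2e^{-cl})$. The $m$th derivative of the $l$th Chebyshev polynomial is $O((1+l)^{2m})$ on $\Lambda$. Hence
\[
\max_\Lambda|\mathbf s^{(m)}|\le C(\log n)^{2m+1}\sqrt Q,\qquad 0\le m\le K+1 .
\]
Finally, $|s_i|_*^2\le C\sum_{m\le K+1}\int_\Lambda|s_i^{(m)}|^2d\lambda$. Multiply by $\eta_i^2$ and sum over $i$.
\end{proof}

\subsection{Proof of Lemma \ref{lflow}}
\begin{proof}
By induction on $j$ in \eqref{duhamel}, there is a finite expansion
\[
\varphi_{t,j}=\sum_{\lambda,m}C_{\lambda,m}(-t)^me^{-\lambda t},\qquad\lambda\in[\mu,jL],\quad 0\le m\le j-1,
\]
with multilinear coefficients $C_{\lambda,m}$. These coefficients may be large, and we do not estimate them. Instead we use imaginary time.

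The expansion extends $\varphi_{t,j}$ to complex $t$, and \eqref{duhamel} remains valid along the segment $[0,t]$. For imaginary $t$, the matrix $e^{-(t-u)A}$ is unitary on this segment. The complexification of $G_l$ has norm at most $2^l|G_l|$. So a second induction gives
\[
|\varphi_{\ii u,j}|\le C(1+|u|)^{j-1}\le C(1+|u|)^{K-2},\qquad u\in\R,
\]
with $C$ independent of $d$.

Extend $s$ from $\Lambda$ by its Taylor polynomials of order $K$ at the two endpoints, and multiply by a fixed smooth cutoff equal to one near $\Lambda$. The result has fixed compact support and $C^K$ norm at most $C|s|_*$. It therefore equals $\int\hat s(u)e^{-\ii u\lambda}du$, with $|\hat s(u)|\le C|s|_*(1+|u|)^{-K}$. We may differentiate up to $K-2$ times under this integral. Thus
\[
\sum_kc_k\varphi_{t_k,j}=\sum_{\lambda,m}C_{\lambda,m}s^{(m)}(\lambda)=\int_\R\hat s(u)\,\varphi_{\ii u,j}\,du,
\]
and the norm of the last integral is at most $C|s|_*$.
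\end{proof}

\subsection{Proof of Lemma \ref{lgamma}}
\begin{proof}
Stirling's formula gives $|\Gamma(x+\ii y)|\asymp(1+|y|)^{x-1/2}e^{-\pi|y|/2}$ for $x$ in a compact subset of $(0,\infty)$. So, uniformly in $-1\le x\le0$, $u\in\R$ and $\Omega\ge2$,
\begin{equation}\label{stir}
\Big|\frac{U(x+\ii u)}{U(0)}\Big|\asymp\frac{\{(1+|u+\Omega|)(1+|u-\Omega|)\}^{(1+x)/2}}{\Omega\,(1+|u|/\Omega)^2}\,e^{-\pi(|u|-\Omega)_+/2}.
\end{equation}

(a) No factor of $m_\Omega$ has a zero or a pole in $\re z\ge-1$. For fixed $\Omega$, the duplication formula and $\Gamma(z+a)/\Gamma(z)\sim z^a$ show that $|m_\Omega(z)|\asymp|z|^{-3/2-\beta}$ as $z\to\infty$ in this half-plane. By the Paley--Wiener theorem, $m_\Omega(z-1)$ is the Laplace transform of $s\mapsto w_\Omega(e^{-s})$ on $(0,\infty)$. This is the stated moment formula. The function $w_\Omega$ is real because $m_\Omega(\bar z)=\overline{m_\Omega(z)}$. By \eqref{stir},
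\[
|m_\Omega(-1+\ii u)|\le Ce^{\pi\Omega/2}\,\Omega^{-1}(1+|u|)^{1/2}(1+|u|/\Omega)^{-2}.
\]
Integrating in $u$ gives the bound on $w_\Omega$.

(b) Combine \eqref{stir} at $x=-\beta/2$ with $|\Gamma(1+\beta/2+\ii u)|\le C|u|e^{-\pi|u|/2}$ for $|u|\ge2$.

(c) For fixed $z$ we have $U(z)/U(0)\sim\Omega^z$ as $\Omega\to\infty$, so $q\to1$ pointwise. By \eqref{stir}, $q\le C$ everywhere, $q\ge c$ for $|u|\le\Omega/2$, and $q\ge c/\Omega$ for $|u|\le\Omega$. Dominated convergence gives the first limit, and also the second over $|u|\le\Omega/2$. The remaining range contributes $O((\log\Omega)/\Omega)$.
\end{proof}

\subsection{Proof of Lemma \ref{lsum}}
\begin{proof}
Let $\Delta(\lambda)=\nu'([0,\lambda])-B\lambda^\beta$, so that $|\Delta(\lambda)|\le C\lambda^\beta\min(1,\lambda^\kappa)$. Integration by parts gives
\[
T^\beta\int R(T\lambda)^2d\nu'-B\,\mathcal I(R)=-2T^\beta\int_0^\infty R(x)R'(x)\Delta(x/T)\,dx .
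\]
By Cauchy's estimate, $|xR'(x)|\le CW/(1+x)$ for $x>0$. So the range $x>\sqrt n$ contributes at most $CW^2n^{\beta/2-1}=O(n^{-\beta/2})$. By the Cauchy--Schwarz inequality, the range $x\le\sqrt n$ contributes at most $Cn^{-\kappa/2}\{\mathcal I(R)\,\mathcal I(xR')\}^{1/2}$.

Let $\hat R(s)=\int_0^\infty R(x)x^{s-1}dx$ for $s=\beta/2+\ii u$. Rotating the path to $\arg x=\pm\pi/4$ gives $|\hat R(s)|\le CWe^{-\pi|u|/4}$. The Mellin transform of $xR'$ is $-s\hat R(s)$. Plancherel's theorem, with the integral split at $|u|=2\log n$, yields
\[
\mathcal I(xR')\le C(\log n)^2\,\mathcal I(R)+C .
\]
So the range $x\le\sqrt n$ contributes at most $Cn^{-\kappa/2}(\log n)\{\mathcal I(R)+1\}$, which proves the lemma.
\end{proof}

\end{document}
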